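# Identifiability and Minimax Rates for Matrix Autoregressions Observed with Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix-valued processes are often recorded more slowly than they evolve, and sometimes only independent snapshots of the stationary law are available. Snapshots cannot determine an unrestricted Gaussian vector autoregression. We show that the bilinear matrix autoregression with separable error covariance is different. If one dimension is at least three and the other at least five, then for almost every causal parameter the stationary covariance alone determines the error covariance and, up to sign, the autoregressive coefficient.

We then find the statistical cost of the gaps. Suppose that the errors are Gaussian, the dimensions are fixed and at least 4×5, and one matrix in every $K$ is recorded. Let the coefficient be $r\Phi$ with $r$ small, where $\Phi$ and the error covariance range over a sufficiently large compact set of generic values. The number $T$ of observations needed is of order $r^{-2\min(K,6)}$, and beyond that point the minimax relative error is of order $r^{-\min(K,4)}T^{-1/2}$. The twelfth-power barrier comes from an explicit reflection that changes the dynamics but preserves the first three terms of the stationary covariance.

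## 1 Introduction

Bilinear models are now a standard tool for time series of matrices. Hoff (2015) used them for longitudinal data. Chen, Xiao and Yang (2021) developed the matrix autoregressive model MAR(1),

$$X_t=AX_{t-1}B'+E_t,\qquad \mathrm{Cov}(\mathrm{vec}\,E_t)=Q\otimes P, \tag{1}$$

for $m\times n$ observations, with projection, least squares and likelihood estimators. Later work covers tensors (Li and Xiao, 2021) and inference for impulse responses (Hecq, Ricardo and Wilms, 2026). These methods all compare an observation with its predecessors. In particular, the identifiability result of Chen, Xiao and Yang uses the autocovariances at both lag zero and lag one.

The predecessor is often missing. A table of indicators by country may evolve monthly and be reported yearly. A destructive measurement gives one matrix from each of many units. If one matrix in every $K$ is recorded, regression on the previous record targets $(B\otimes A)^K$, which decays geometrically in $K$.

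We ask how far the identifiability and estimation results for (1) can be pushed in this direction. First, we show that no lagged information is needed. When $\min(m,n)\ge3$ and $\max(m,n)\ge5$, almost every causal model is determined, up to the sign of $B\otimes A$, by the covariance of a single observation.

Second, we prove matching lower and upper bounds when the coefficient has small size $r$. They hold for Gaussian errors, fixed dimensions with $\min(m,n)\ge4$ and $\max(m,n)\ge5$, and sufficiently large compact sets of generic parameters. The orders are as follows.

| Gap $K$ | 1 | 2 | 3 | 4 | 5 | $6,7,\dots,\infty$ |
|---|---|---|---|---|---|---|
| Observations needed | $r^{-2}$ | $r^{-4}$ | $r^{-6}$ | $r^{-8}$ | $r^{-10}$ | $r^{-12}$ |
| $\sqrt T\times$ relative error thereafter | $r^{-1}$ | $r^{-2}$ | $r^{-3}$ | $r^{-4}$ | $r^{-4}$ | $r^{-4}$ |

Thus the cost of a gap stops growing at six steps.

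The closest earlier work concerns vector processes.

- Huang and Schneider (2011) used the Lyapunov equation to combine snapshots with a short series.
- Young, Yeung and Raftery (2019) identified a Gaussian autoregression from snapshots, given the error covariance, a suitable sparsity pattern and some signs. Dettling et al. (2023) studied sparse models in continuous time, and Liu (2025) studied identifiability of the sparsity pattern.
- Recke et al. (2026) and Recke and Hansen (2026) used higher cumulants of non-Gaussian errors. Non-Gaussianity also underlies the results for subsampled series of Gong et al. (2015) and Tank, Fox and Shojaie (2019).

Our results use second moments only, with $A,B,P,Q$ all unknown and dense. We know of no earlier identifiability result of this kind for (1), nor of minimax rates that track the gap.

Two general ideas are borrowed. Proving uniqueness by comparing tangent spaces comes from the theory of tensor decompositions (Chiantini and Ottaviani, 2012). Reading sample complexity from the first order at which an expansion separates parameters is familiar from estimation under group actions (Bandeira et al., 2023).

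Section 2 sets up the model and treats identifiability. Section 3 defines the estimators, and Section 4 gives their asymptotics and the lower bounds. Section 5 works out an example, and Section 6 concludes. Proofs are in the Appendix.

## 2 Matrix Autoregression Observed with Gaps

Let the $E_t$ in (1) be i.i.d. with mean zero, and let $P$ and $Q$ be positive definite. Put $\Phi=B\otimes A$, $\Sigma=Q\otimes P$ and $\theta=(\Phi,\Sigma)$. Let $\Theta$ be the set of such pairs that are causal, meaning that the spectral radius of $\Phi$ is less than one. With $M=m(m+1)/2$ and $N=n(n+1)/2$, its dimension is

$$d=m^2+n^2+M+N-2 .$$

"Almost every $\theta$" means every $\theta$ outside a semialgebraic set of smaller dimension. The exceptional $(A,B,P,Q)$ therefore have Lebesgue measure zero.

We observe $Y_j=X_{jK}$, $1\le j\le T$, from the stationary solution. The value $K=\infty$ stands for independent draws from the stationary law. Write $P_k=A^kP(A^k)'$ and $Q_k=B^kQ(B^k)'$. The covariance of $\mathrm{vec}\,X_t$ is

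$$\Gamma(\theta)=\sum_{k\ge0}Q_k\otimes P_k, \tag{2}$$

the unique solution of $\Gamma-\Phi\Gamma\Phi'=\Sigma$. The lag $K$ autocovariance is $\Gamma_K(\theta)=\Phi^K\Gamma(\theta)$. Since (2) is even in $\Phi$, we use the loss

$$\ell(\theta,\tilde\theta)=\min_{\pm}\|\tilde\Phi\pm\Phi\|_F+\|\tilde\Sigma-\Sigma\|_F .$$

### 2.1 Interpretation of the covariance series

Let $m\ge2$ and let $\Phi$ be invertible. Successive terms of (2) see successively more of $A$.

The term $k=1$ does not see rotations. Fix a skew-symmetric $W\ne0$, and let $\theta^\delta$ be obtained by replacing $A$ with

$$A^\delta=AP^{1/2}e^{\delta W}P^{-1/2}. \tag{3}$$

This leaves $P_0$ and $P_1$ unchanged.

The term $k=2$ still misses certain reflections. Choose $z\neq0$ with $P_1z=\lambda Pz$, where $\lambda$ is the largest such eigenvalue. Let $\theta^\dagger$ be obtained by replacing $A$ with

$$A^\dagger=AD,\qquad D=I-\frac{2Pzz'}{z'Pz}. \tag{4}$$

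Expanding the products gives $DP_0D'=P_0$ and $DP_1D'=P_1$. Hence $P_0$, $P_1$ and $P_2$ are all unchanged. We call $\theta^\dagger$ the *twin* of $\theta$.

When $\Phi$ is multiplied by $r$, the $k$-th term of (2) is multiplied by $r^{2k}$. Rotations are therefore hidden until order $r^4$, and twins until order $r^6$. Our upper bound shows that, for generic parameters in dimensions at least $4\times5$, nothing else stays hidden longer.

### 2.2 Identifiability from the stationary covariance

**Theorem 1.** *Let $\min(m,n)\ge3$ and $\max(m,n)\ge5$. For almost every $\theta\in\Theta$:*

*(i) if $\tilde\theta\in\Theta$ and $\Gamma(\tilde\theta)=\Gamma(\theta)$, then $\tilde\Phi=\pm\Phi$ and $\tilde\Sigma=\Sigma$;*

*(ii) if $\theta_j\in\Theta$ and $\Gamma(\theta_j)\to\Gamma(\theta)$, then $\ell(\theta_j,\theta)\to0$;*

*(iii) the differential of $\Gamma$ at $\theta$ is injective.*

The competitor $\tilde\theta$ need not be generic, and the coefficient need not be small. The range includes the size $4\times5$ of the economic example in Chen, Xiao and Yang (2021). Some restriction on the size is necessary, and so are both Kronecker structures.

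**Proposition 2.** *For almost every $\theta\in\Theta$, infinitely many causal models have stationary covariance $\Gamma(\theta)$ in each of the following cases:*

*(i) $m=1$, or $m=2$ and $n\le4$, with competitors in $\Theta$;*

*(ii) competitors may have an arbitrary positive definite error covariance;*

*(iii) $mn\ge2$ and competitors may have an arbitrary coefficient matrix.*

## 3 Estimation

### 3.1 Covariance matching

Let $\hat\Gamma=T^{-1}\sum_j\mathrm{vec}(Y_j)\mathrm{vec}(Y_j)'$. Our first estimator is any measurable $\hat\theta_1\in\Theta$ with

$$\|\hat\Gamma-\Gamma(\hat\theta_1)\|_F^2\le\inf_{\theta\in\Theta}\|\hat\Gamma-\Gamma(\theta)\|_F^2+T^{-2}.$$

It uses neither the value of $K$ nor the order of the observations.

### 3.2 Matching over a class of weak signals

Let $\mathcal M$ be the manifold of pairs $\theta=(B\otimes A,Q\otimes P)$ with $A,B$ invertible and $P,Q$ positive definite. For $r>0$ put $\theta_r=(r\Phi,\Sigma)$. Given a compact $\mathcal C\subset\mathcal M$, we consider the models $\theta_r$, $\theta\in\mathcal C$. They are causal when $r$ is small. The loss $\ell$, applied to $\theta$, measures the error in the coefficient relative to its size $r$.

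Let $\hat\Gamma_K=(T-1)^{-1}\sum_{j\geq2}\mathrm{vec}(Y_j)\mathrm{vec}(Y_{j-1})'$. Our second estimator $\hat\theta_2$ minimizes

$$\|\hat\Gamma-\Gamma(\theta_r)\|_F+\mathbf 1\{K\le5\}\,\|\hat\Gamma_K-\Gamma_K(\theta_r)\|_F \tag{5}$$

over $\theta\in\mathcal C$. For $K\ge6$ it discards the time order.

## 4 Asymptotics and Lower Bounds

### 4.1 A fixed parameter

Suppose that the errors have finite fourth moments. The recorded series is then i.i.d. or a causal vector autoregression with i.i.d. errors, so $\sqrt T(\hat\Gamma-\Gamma(\theta))$ converges in law to a centered Gaussian matrix $Z$ (Hannan, 1970). Let $\dot\Gamma$ be the differential of $\Gamma$ at $\theta$, and $\dot\Gamma^+$ its Moore–Penrose inverse.

**Theorem 3.** *Let $m,n$ and $\theta$ be as in Theorem 1, let $1\le K\le\infty$, and assume finite fourth moments. With the sign of $\hat\Phi_1$ chosen to make it nearest to $\Phi$,*

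$$\sqrt T(\hat\theta_1-\theta)\Rightarrow\dot\Gamma^+Z .$$

### 4.2 Weak signals

From now on the errors are Gaussian, $T\ge2$, and $\mathbb P_\theta$ is the law of $(Y_1,\dots,Y_T)$ under $\theta_r$. Set

$$p=\min(K,6),\qquad q=\min(K,4).$$

The lower bound needs no genericity.

**Theorem 4.** *Let $m\ge2$, $n\ge1$ and $\theta\in\mathcal M$. There are $c,C,r_0>0$ such that, for all $r\le r_0$, all $K$ and $T$, and all $|\delta|\le c$,*

$$\ell(\theta,\theta^\dagger)\ge c,\qquad \mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta^\dagger})\le CTr^{2p},$$

$$\ell(\theta,\theta^\delta)\ge c|\delta|,\qquad \mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta^\delta})\le CTr^{2q}\delta^2 .$$

The next theorem shows that both exponents are attained.

**Theorem 5.** *Let $\min(m,n)\ge4$ and $\max(m,n)\ge5$. There is an open set $\mathcal U\subset\mathcal M$, containing almost every point, with the following property. For each compact $\mathcal C\subset\mathcal U$ and each $\varepsilon>0$ there are $C,r_0>0$ such that, for all $K$, all $r\le r_0$ and all $T\ge Cr^{-2p}$,*

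$$\sup_{\theta\in\mathcal C}\mathbb P_\theta\Big(\ell(\hat\theta_2,\theta)>\frac{C}{r^q\sqrt T}\Big)\le\varepsilon .$$

Fix $0<\varepsilon<1/4$. Define the minimax error $\mathcal R$ as the infimum of all $x$ for which some estimator satisfies $\sup_{\theta\in\mathcal C}\mathbb P_\theta(\ell(\hat\theta,\theta)>x)\le\varepsilon$. The estimator may depend on $r$, $K$ and $\mathcal C$.

**Corollary 6.** *Let $m,n$ and $\mathcal U$ be as in Theorem 5. There is a compact $\mathcal C_0\subset\mathcal U$ such that, for every compact $\mathcal C$ with $\mathcal C_0\subset\mathcal C\subset\mathcal U$, there are $c,C,r_0>0$ for which*

$$\mathcal R\ge c\quad\text{if }T\le cr^{-2p},\qquad\qquad \frac{c}{r^q\sqrt T}\le\mathcal R\le\frac{C}{r^q\sqrt T}\quad\text{if }T\ge Cr^{-2p},$$

*for all $r\le r_0$ and $1\le K\le\infty$.*

**Remarks.** For $K\ge5$ the minimax error has a jump. As $T$ grows by a constant factor near $r^{-2p}$, the error falls from order one to order $r^{p-q}$.

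The projection estimator of Chen, Xiao and Yang (2021), applied to the recorded series, estimates $r^K\Phi^K$. Its asymptotic covariance does not vanish as $r\to0$, so its relative error is of order $r^{-K}T^{-1/2}$. For finite $K\ge5$, Corollary 6 says that this order can be improved by the factor $r^{K-4}$ and no further.

## 5 A Numerical Example

The twin is easiest to display with two rows, where Theorem 4 already applies. Take any invertible $B$, any positive definite $Q$, and

$$P=I,\qquad A=\begin{pmatrix}2&-2\\1&1\end{pmatrix},\qquad A^\dagger=\begin{pmatrix}-2&-2\\-1&1\end{pmatrix}.$$

Both models have $P_1=\mathrm{diag}(8,2)$ and $P_2=\begin{pmatrix}40&12\\12&10\end{pmatrix}$. They first differ at

$$P_3=\begin{pmatrix}104&60\\60&74\end{pmatrix},\qquad P_3^\dagger=\begin{pmatrix}296&60\\60&26\end{pmatrix}.$$

The eigenvalues of $A$ are $(3\pm i\sqrt7)/2$, while those of $A^\dagger$ are $(-1\pm\sqrt{17})/2$. So the row dynamics have complex roots in one model and real roots in the other. When $K\ge6$ and $T=o(r^{-12})$, no test separates the two models asymptotically better than guessing.

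## 6 Conclusion

The two Kronecker structures in MAR(1) were introduced to save parameters. In dimensions at least $3\times5$ they also make the dynamics generically recoverable, up to sign, from the stationary covariance. For weak generic Gaussian signals in dimensions at least $4\times5$, we found the exact order of the cost for every gap.

Several questions remain. Identifiability is not settled here for the sizes $3\times3$, $3\times4$, $4\times4$, and $2\times n$ with $n\ge5$. Our constants depend on the dimensions and on the compact class. Both estimators solve nonconvex problems, and we make no claim about computing them efficiently.

# Appendix: Proofs of the Theorems

Transposing $X_t$ exchanges the dimensions, so we assume $m\le n$ when proving Theorems 1 and 5. A property is *generic* if it holds outside a proper complex algebraic subset. It then holds for almost every real parameter. A prime denotes transposition without conjugation, and $\langle\cdot\rangle$ denotes linear span.

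## A.1 Basics

We use the following known facts.

**Proposition 7.**

*(i) For a nonempty semialgebraic set $V$, the set $\overline V\setminus V$ has smaller dimension than $V$. Outside a subset of smaller dimension, $V$ is locally a $C^1$ manifold of dimension $\dim V$. Semialgebraic maps do not increase dimension (Bochnak, Coste and Roy, 1998, §§2.8, 9.1).*

*(ii) Projections of complex constructible sets are constructible (Harris, 1992, Theorem 3.16). A constructible subset of $\mathbb C^k$ that misses a nonempty Euclidean open set lies in a proper algebraic subset.*

*(iii) Two rational normal curves in $\mathbb P^{M-1}$ with $M+2$ common points coincide (Harris, 1992, Theorem 1.18).*

*(iv) Every complex ternary form of degree $m$ equals $\det(s_0F_0+s_1F_1+s_2F_2)$ for some symmetric $m\times m$ matrices $F_0,F_1,F_2$. This goes back to Dixon; see Beauville (2000, Proposition 4.2 and Remark 4.4).*

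*(v) By Cauchy's determinant formula, a square matrix with finite entries $1/(1-x_\alpha y_\beta)$ is nonsingular if the $x_\alpha$ are distinct and the $y_\beta$ are distinct.*

Let $\mathbb S_m$ be the space of complex symmetric $m\times m$ matrices. For $S\in\mathbb S_m$ write $\mathcal AS=ASA'$ and $\xi\cdot S=\xi S+S\xi'$. Define

$$\gamma(y)=(I-y\mathcal A)^{-1}P .$$

Call $(A,P)$ *regular* if, in some basis, $A=\mathrm{diag}(a_i)$, the products $x_{ij}=a_ia_j$ ($i\le j$) are distinct and nonzero, and $P$ has no zero entry. Regularity is generic. In this basis $\gamma(y)$ has entries $P_{ij}/(1-x_{ij}y)$, which has three consequences.

- Any $M$ values of $\gamma$ at distinct points are linearly independent. Note that $P=\gamma(0)$ is one such value.
- The map $y\mapsto[\gamma(y)]$ extends to an isomorphism from $\mathbb P^1$ onto a rational normal curve through the $M$ coordinate points.
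- The matrices $P_0,\dots,P_{M-1}$ are linearly independent, by Vandermonde's determinant.

For $w\ne0$ we also have

$$(I-y\mathcal A)\gamma(w)=\frac yw\,P+\Big(1-\frac yw\Big)\gamma(w). \tag{6}$$

Let $\mathcal LZ=Z-\Phi Z\Phi'$ on $\mathbb S_n\otimes\mathbb S_m$. The formula $\Gamma=\mathcal L^{-1}(Q\otimes P)$ extends $\Gamma$ rationally to complex parameters. If $B=\mathrm{diag}(b_k)$, put $y_{kl}=b_kb_l$ and $\gamma_{kl}=\gamma(y_{kl})$. Then $\mathcal L$ acts on block $(k,l)$ as $I-y_{kl}\mathcal A$, and block $(k,l)$ of $\Gamma$ is $Q_{kl}\gamma_{kl}$.

*Proof of Proposition 2.* In case (i), $d>MN=\dim(\mathbb S_n\otimes\mathbb S_m)$. Indeed, $d=n^2+N$ when $m=1$, and $(d,MN)=(12,9),(20,18),(31,30)$ when $m=2$ and $n=2,3,4$. The constant rank theorem gives a fiber of positive dimension through almost every point.

In case (ii), take the coefficient $s\Phi$ and the error covariance $\Gamma-s^2\Phi\Gamma\Phi'$, for $0\le s\le1$.

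In case (iii), keep $\Sigma$ and take the coefficient $\Phi\Gamma^{1/2}O\Gamma^{-1/2}$ with $O$ orthogonal. It satisfies the same Lyapunov equation with $\Gamma,\Sigma$ positive definite, so it is causal. ∎

## A.2 Proof of Theorem 1

Let $\mathcal T_\theta$ be the image of the complex differential of $\Gamma$. Its dimension is at most $d$. Suppose that $A,B$ are invertible, and differentiate the Lyapunov equation in the directions $\dot A=\xi A$, $\dot B=\eta B$. Using $\Phi\Gamma\Phi'=\Gamma-Q\otimes P$, we obtain

$$\mathcal L\mathcal T_\theta=\big\{(\eta\otimes I+I\otimes\xi)\cdot\Gamma+Q\otimes U+R\otimes P\big\}, \tag{7}$$

where $\xi,\eta$ are arbitrary, $U\in\mathbb S_m$ and $R\in\mathbb S_n$.

If $Bv=bv$, then $\mathcal L(vv'\otimes\gamma(b^2))=vv'\otimes P$. Hence

$$vv'\otimes\gamma(b^2)\in\mathcal T_\theta. \tag{8}$$

The main step is a converse, which recovers the eigenvectors of $B$ from the tangent space.

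**Lemma 8.** *Let $m\ge3$ and $n\ge5$. For generic $\theta$, we have $\dim\mathcal T_\theta=d$, and $0\ne vv'\otimes S\in\mathcal T_\theta$ implies that $v$ is an eigenvector of $B$.*

*Proof.* We examine a special complex parameter and then perturb it.

Take $A$ and $B$ diagonal with entries in $(0,1)$, with the $x_{ij}$ distinct and the $y_{kl}$ distinct. Let $P$ have unit diagonal and all other entries equal to a small $\zeta\ne0$. Let $\mathcal E$ be the edge set of the cycle $1,2,\dots,n,1$, with indices taken modulo $n$.

For odd $n$, let $Q^\epsilon$ be the adjacency matrix of this cycle, and put $\mathcal E^+=\mathcal E$. For even $n$, add the entry $\epsilon$ in positions $(1,3)$ and $(3,1)$, and put $\mathcal E^+=\mathcal E\cup\{\{1,3\}\}$.

In (7) we may require $\mathrm{tr}\,\xi=\mathrm{tr}\,U=0$, which leaves $d$ free coefficients. With $Q=Q^\epsilon$, an element $F$ of (7) has blocks

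$$F_{kl}=Q_{kl}(\xi\cdot\gamma_{kl}+U)+c_{kl}\gamma_{kl}+\sum_{s\ne k}\eta_{ks}Q_{sl}\gamma_{sl}+\sum_{s\ne l}\eta_{ls}Q_{ks}\gamma_{ks}+R_{kl}P, \tag{9}$$

where $c_{kl}=(\eta_{kk}+\eta_{ll})Q_{kl}$. Let $\mathcal Y_\epsilon$ be the possibly larger space given by (9) when the $c_e$, $e\in\mathcal E^+$, are free and the other $c_{kl}$ are zero. Steps 1–3 concern $\mathcal Y_0$.

**Step 1.** *For small $\zeta\ne0$ and each $k$, the system*

$$\xi\cdot\gamma_e+c_e\gamma_e+U+R_eP=\delta_e\gamma_{kk},\qquad e\in\mathcal E, \tag{10}$$

*with $\mathrm{tr}\,\xi=\mathrm{tr}\,U=0$ and $\delta_e=0$ unless $k\in e$, has only the zero solution.*

Otherwise, take solutions of norm one along a sequence $\zeta\to0$. A subsequence converges to a nonzero solution at $\zeta=0$, which we now describe.

For $i\ne j$, entry $(i,j)$ of the limiting system is

$$\frac{\xi_{ij}}{1-x_{jj}y_e}+\frac{\xi_{ji}}{1-x_{ii}y_e}+U_{ij}=0,\qquad e\in\mathcal E .$$

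By Proposition 7(v), $\xi$ and $U$ are diagonal.

On the $n-2$ edges that avoid $k$, the diagonal entries give

$$(x_{ii}U_{ii})y_e+x_{ii}(y_eR_e)=(2\xi_{ii}+U_{ii})+(c_e+R_e).$$

Take differences in both $i$ and $e$. This shows that $x_{ii}U_{ii}=\lambda x_{ii}+\mu$ and $y_eR_e=-\lambda y_e+\nu$ for some constants $\lambda,\mu,\nu$. Hence, for a further constant $\kappa$,

$$U_{ii}=\lambda+\frac{\mu}{x_{ii}},\quad R_e=\frac{\nu}{y_e}-\lambda,\quad 2\xi_{ii}=\nu x_{ii}-\frac{\mu}{x_{ii}}+\kappa,\quad c_e=\mu y_e-\frac{\nu}{y_e}-\kappa. \tag{11}$$

On the two edges containing $k$, the same formulas with $\delta_e=0$ solve the equations. They give the only solution for $(c_e,R_e,\delta_e)$, because the diagonal matrices $\gamma_e,I,\gamma_{kk}$ are independent when $m\ge3$. So (11) holds on every edge, and all $\delta_e$ vanish. If $\mu=\nu=0$, the trace conditions make the whole solution zero. Therefore $(\mu,\nu)\ne(0,0)$.

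Return to entry $(i,j)$, $i\ne j$, of (10) along the sequence. It reads

$$\frac{\xi_{ij}}{1-x_{jj}y_e}+\frac{\xi_{ji}}{1-x_{ii}y_e}+U_{ij}+\zeta\Big[\frac{\xi_{ii}+\xi_{jj}+c_e}{1-x_{ij}y_e}+R_e+o(1)\Big]=0 .$$

As a function of $e$, the bracket lies in the fixed span of $1$, $(1-x_{ii}y_e)^{-1}$ and $(1-x_{jj}y_e)^{-1}$. So does its limit. By (11), that limit is a constant plus $(1-x_{ij}y_e)^{-1}$ times

$$\xi_{ii}+\xi_{jj}-\kappa+\frac{\mu}{x_{ij}}-\nu x_{ij}=\frac{(a_i-a_j)^2}{2}\Big(\nu-\frac{\mu}{x_{ij}^2}\Big).$$

There are at least four edges, so Proposition 7(v) forces this coefficient to vanish. Thus $\mu=\nu x_{12}^2=\nu x_{13}^2$, which gives $\mu=\nu=0$. This is a contradiction.

**Step 2.** *Suppose that $F\in\mathcal Y_0$ has $F_{ij}=0$ whenever $i,j\ne k$, and $F_{kl}\in\langle P,\gamma_{kk}\rangle$ for $l\ne k$. Then $\xi$, $U$, $c$ and the off-diagonal entries of $\eta$ vanish. In particular, $F=R\otimes P$.*

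Let $i\ne j$ be nonadjacent in the cycle. Block $(i,j)$ of (9) gives a relation among

$$P,\quad\gamma_{kk},\quad\gamma_{j,j-1},\quad\gamma_{j,j+1},\quad\gamma_{i,i-1},\quad\gamma_{i,i+1}.$$

These six matrices are independent because $M\ge6$. Hence $\eta_{i,j\pm1}=\eta_{j,i\pm1}=0$.

The one exception is $\{i,j\}=\{1,3\}$ for even $n$, where $\gamma_{13}$ also appears. In that case the pair $\{1,5\}$ gives $\eta_{14}=0$. This removes $\gamma_{34}$ from the relation and leaves six matrices. The same conclusion follows, together with $c_{13}=0$.

Since $n\ge5$, every $s\ne i$ has a neighbor $j$ that is neither $i$ nor adjacent to $i$. So all off-diagonal entries of $\eta$ vanish. The blocks on the edges now have the form (10), after multiples of $P$ are absorbed into $R_e$. Step 1 completes the argument.

**Step 3.** Let $\mathcal S$ be the compact complex manifold of points $[vv'\otimes S]$ in projective space, and put $\mathcal T^+_\epsilon=\mathcal L^{-1}\mathcal Y_\epsilon$. Write $\mathbf e_k$ for the coordinate vectors. *The space $\mathcal T_0^+$ meets $\mathcal S$ only at the $n$ points $[\mathbf e_k\mathbf e_k'\otimes\gamma_{kk}]$, and it contains no tangent line of $\mathcal S$ at any of them.*

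Suppose that $0\neq F=\mathcal L(vv'\otimes S)\in\mathcal Y_0$. Its diagonal blocks give

$$v_k^2(I-y_{kk}\mathcal A)S=2\eta_{k,k-1}\gamma_{k,k-1}+2\eta_{k,k+1}\gamma_{k,k+1}+R_{kk}P. \tag{12}$$

By (6), $v_k\ne0$ implies $S\in\langle\gamma_{kk},\gamma_{k,k-1},\gamma_{k,k+1}\rangle$.

If two coordinates $v_k,v_l$ are nonzero, the independence of any six values of $\gamma$ shows that $k,l$ are adjacent and that $S$ is proportional to $\gamma_{kl}$. The cycle has no triangle, so we may write the support of $v$ as $\{k,k+1\}$. Then (6) and (12) give $\eta_{k,k+1}\ne0$. But $F_{k,k+2}=0$ is a relation among at most six values of $\gamma$, and it gives $\eta_{k,k+1}=0$.

Thus $v$ is proportional to some $\mathbf e_k$. Step 2 gives $F_{kk}\in\langle P\rangle$, so $S$ is proportional to $\gamma_{kk}$.

The affine tangent space of $\mathcal S$ at this point consists of the matrices

$$(\mathbf e_kw'+w\mathbf e_k')\otimes\gamma_{kk}+\mathbf e_k\mathbf e_k'\otimes\dot S,\qquad w_k=0.$$

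If such a matrix lies in $\mathcal T_0^+$, then by (6) its image under $\mathcal L$ satisfies the hypothesis of Step 2. Every block of the image is therefore a multiple of $P$. By (6) again, $w=0$ and $\dot S\in\langle\gamma_{kk}\rangle$.

**Step 4.** Every subspace sufficiently close to $\mathcal T_0^+$, and of the same dimension, meets $\mathcal S$ in at most $n$ points. Otherwise, along a sequence of such subspaces tending to $\mathcal T_0^+$, two distinct intersection points would converge to the same point. The lines joining them would accumulate at a tangent line inside $\mathcal T_0^+$, contrary to Step 3.

Step 2 with $F=0$ shows that the parametrization of $\mathcal Y_0$ is injective. The same is then true of $\mathcal Y_\epsilon$ for small $\epsilon$, and $\mathcal T_\epsilon^+\to\mathcal T_0^+$.

Fix a small $\epsilon\ne0$. The graph $\mathcal E^+$ is connected and has an odd cycle, so the numbers $c_{kl}=(\eta_{kk}+\eta_{ll})Q_{kl}^\epsilon$ determine the diagonal of $\eta$. Hence at $(A,B,P,Q^\epsilon)$ we have $\dim\mathcal T_\theta=d$ and $\mathcal T_\theta\subset\mathcal T_\epsilon^+$.

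Since $d$ is the largest possible dimension, $\mathcal T_\theta$ varies continuously near this parameter. It therefore stays inside a subspace close to $\mathcal T_0^+$, and meets $\mathcal S$ in at most $n$ points. The points (8) account for all of them. The lemma thus holds on a nonempty Euclidean open set. The set where it fails is constructible, so Proposition 7(ii) finishes the proof. ∎

*Proof of Theorem 1.* Let $\Theta^\circ$ be an open dense semialgebraic subset of $\Theta$ on which $(A,P)$ and $(B,Q)$ are regular and Lemma 8 holds. If $m=n$, we also require the lemma with rows and columns exchanged. Part (iii) holds on $\Theta^\circ$.

*Reduction to equal tangent spaces.* Put $\iota(\theta)=\theta/(1+\|\theta\|)$ and $\mathcal H=\{(\iota(\theta),\Gamma(\theta)):\theta\in\Theta^\circ\}$. Let $\mathcal N$ consist of the second projection of $\overline{\mathcal H}\setminus\mathcal H$, together with the points at which $\Gamma(\Theta^\circ)$ is not locally a $d$-dimensional $C^1$ manifold. By Proposition 7(i), $\dim\mathcal N<d$. Since $\Gamma$ is an immersion on $\Theta^\circ$, almost every $\theta$ lies in $\Theta^\circ$ and has $\Gamma(\theta)\notin\mathcal N$. Fix such a $\theta$.

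Suppose that $\Gamma(\theta_j)\to\Gamma(\theta)$ with $\theta_j\in\Theta$. The points $(\iota(\theta_j),\Gamma(\theta_j))$ form a bounded sequence in $\overline{\mathcal H}$, and all their limit points lie in $\mathcal H$. So every subsequence of $\theta_j$ has a further subsequence converging to some $\tilde\theta\in\Theta^\circ$ with $\Gamma(\tilde\theta)=\Gamma(\theta)$.

For (i) and (ii) it is therefore enough to show that $\ell(\theta,\tilde\theta)=0$ for each such $\tilde\theta$. We have $\mathcal T_\theta=\mathcal T_{\tilde\theta}$, since both equal the complexified tangent space of $\Gamma(\Theta^\circ)$ at $\Gamma(\theta)$.

*The two curves coincide.* By (8) and Lemma 8, $B$ and $\tilde B$ have the same eigenvectors. In their common eigenbasis,

$$Q_{kl}\gamma(y_{kl})=\tilde Q_{kl}\tilde\gamma(\tilde y_{kl}).$$

Thus the curves $[\gamma]$ and $[\tilde\gamma]$ share $N$ points. If $m<n$, then $N\ge M+2$. If $m=n$, then $A$ and $\tilde A$ also have the same eigenvectors, and the curves share the $M$ coordinate points as well.

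In both cases the curves coincide, by Proposition 7(iii). Hence $[\gamma(y)]=[\tilde\gamma(\phi(y))]$ for a Möbius map $\phi$, and $\tilde y_{kl}=\phi(y_{kl})$.

*The Möbius map.* Write $\phi=u/w$, with $u(y)=u_1y+u_0$ and $w(y)=w_1y+w_0$. We have $\tilde y_{kl}^2=\tilde y_{kk}\tilde y_{ll}$ and

$$u(b_k^2)u(b_l^2)=u(b_kb_l)^2+u_0u_1(b_k-b_l)^2,$$

and likewise for $w$. It follows that $w_0w_1u(y)^2=u_0u_1w(y)^2$ at every $y=y_{kl}$ with $k\ne l$, and hence identically. Since $u^2$ and $w^2$ are independent, $u_0u_1=w_0w_1=0$. So $\phi(y)=cy$ or $\phi(y)=c/y$.

Suppose that $\phi(y)=cy$. Then $\tilde B=\pm\sqrt c\,B$, and taking $y=0$ shows that $\tilde P$ is proportional to $P$. Both $(I-y\mathcal A)\gamma(y)$ and $(I-cy\tilde{\mathcal A})\gamma(y)$ lie in $\langle P\rangle$. The values of $\gamma$ span $\mathbb S_m$, so $\mathcal A-c\tilde{\mathcal A}$ takes values in $\langle P\rangle$.

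The value of this operator at $xx'$ has rank at most two, whereas $P$ has rank $m\ge3$. Hence $\mathcal A=c\tilde{\mathcal A}$ and $A=\pm\sqrt c\,\tilde A$. This gives $\tilde\Phi=\pm\Phi$, and the Lyapunov equation gives $\tilde\Sigma=\Sigma$.

Suppose instead that $\phi(y)=c/y$. Because

$$\tilde\gamma(1/y)=-y(I-y\tilde{\mathcal A}^{-1})^{-1}\tilde{\mathcal A}^{-1}\tilde P,$$

the preceding argument applies to $\tilde A^{-1}$ and $\tilde B^{-1}$. It gives $\tilde\Phi^{-1}=\pm\Phi$, which is impossible when both models are causal. ∎

## A.3 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Put $Z_T=\hat\Gamma-\Gamma(\theta)$. By definition of the estimator, $\|\Gamma(\hat\theta_1)-\Gamma(\theta)\|_F\le2\|Z_T\|_F+T^{-1}$. Theorem 1(ii) gives consistency.

Use the tangent space of $\Theta$ at $\theta$ as a local chart, and let $\hat u$ be the coordinate of $\hat\theta_1$. Theorem 1(iii) gives $\hat u=O_P(T^{-1/2})$. At both $u=\hat u$ and $u=u^*:=\dot\Gamma^+Z_T$, the criterion equals $\|Z_T-\dot\Gamma u\|_F^2+O_P(T^{-3/2})$. Comparing the two values and using Pythagoras' theorem gives $\|\dot\Gamma(\hat u-u^*)\|_F^2=O_P(T^{-3/2})$. The result follows. ∎

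*Proof of Theorem 4.* The matrix $D$ in (4) is not $\pm I$, and the derivative of (3) at $\delta=0$ is nonzero. Since $\Phi$ is invertible, the two bounds on $\ell$ follow.

The recorded series is a stationary Gaussian autoregression with coefficient $\Psi=r^K\Phi^K$, where $\Psi=0$ if $K=\infty$. Its error covariance is $\Gamma-\Psi\Gamma\Psi'$. For small $r$, the eigenvalues of this matrix and of $\Gamma$ are bounded away from zero and infinity, uniformly in $K$ and over the parameters being compared. The chain rule and the formula for the divergence between Gaussian laws give

$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\tilde\theta})\le CT\big(\|\Gamma(\theta_r)-\Gamma(\tilde\theta_r)\|_F^2+\|\Psi-\tilde\Psi\|_F^2\big).$$

For the twin, the terms $k\le2$ of (2) agree. The two norms are then $O(r^6)$ and $O((C_1r)^K)$, for a constant $C_1$.

For $\theta^\delta$, the terms $k\le1$ agree. The two norms are then $O(r^4|\delta|)$ and $O((C_1r)^K|\delta|)$.

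Taking $r_0\le1/C_1$ proves both bounds uniformly in $K$. ∎

## A.4 Proof of Theorem 5

We first show that generic matrices $P_1,P_2$ cannot be altered by adding earlier terms of the sequence.

**Lemma 9.** *Let $m\ge4$ and let $(A,P)$ be generic. Let $\tilde A$ be an invertible complex matrix, put $\tilde P_j=\tilde A^jP(\tilde A^j)'$, and suppose that*

$$\tilde P_1=P_1+\alpha P_0,\qquad\tilde P_2=\tau P_2+\beta P_1+\sigma P_0,\qquad\tau\ne0 .$$

*If $m\ge5$ or $\tau=1$, then $(\alpha,\beta,\sigma,\tau)=(0,0,0,1)$.*

*Proof.* Put $f(s_0,s_1,s_2)=\det(s_0P_0+s_1P_1+s_2P_2)$ and $g(s,u)=f(s,u,0)$. Generically, $g$ has distinct roots and $g(1,0)g(0,1)\ne0$. Congruence by $A$ gives $f(0,s,u)=c\,g(s,u)$, where necessarily $c=g(0,1)/g(1,0)$. Equivalently,

$$f=g(s_0,s_1)+c\,g(s_1,s_2)-g(0,1)s_1^m+s_0s_2h \tag{13}$$

for a ternary form $h$ of degree $m-2$.

Every pair $(g,h)$ with $g$ as above arises from some $(A,P)$. To see this, represent (13) by symmetric $F_0,F_1,F_2$, using Proposition 7(iv). The matrices $F_0^{-1}F_1$ and $F_1^{-1}F_2$ have the same $m$ distinct eigenvalues. So the pairs $(F_0,F_1)$ and $(F_1,F_2)$ are congruent to the same diagonal pair $(I,\Lambda)$. Hence some $A$ satisfies $AF_0A'=F_1$ and $AF_1A'=F_2$.

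It is therefore enough to treat generic $(g,h)$. Congruence by $\tilde A$ gives, for a constant $\tilde c$,

$$f(\alpha s+\sigma u,\ s+\beta u,\ \tau u)=\tilde c\,g(s+\alpha u,u). \tag{14}$$

Setting $(s,u)=(1,0)$ shows that $\tilde c=g(\alpha,1)/g(1,0)$.

*Case $(\alpha,\sigma)\ne(0,0)$.* Setting $(s,u)=(-\sigma,\alpha)$ in (14) gives

$$g(0,1)\,g(\alpha\beta-\sigma,\alpha\tau)=g(\alpha,1)\,g(\alpha^2-\sigma,\alpha).$$

For fixed $g$ this polynomial equation is nontrivial, also when $\tau=1$, since only the left side contains $\alpha^m\beta^m$. The possible $(\alpha,\beta,\sigma,\tau)$ thus form a set of dimension at most three, or at most two if $\tau=1$.

Fix one of them, and consider the projective line parametrized on the left of (14). On this line $s_0s_2=\tau u(\alpha s+\sigma u)$ is not identically zero. So (13) and (14) prescribe the restriction of $h$ to the line, which amounts to $m-1$ independent affine conditions.

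The set of $h$ for which this case can occur therefore has codimension at least $m-4$, or at least $m-3$ if $\tau=1$. Under our assumptions the codimension is positive, so this case does not occur generically.

*Case $\alpha=\sigma=0$.* Now (14) reads $g(s+\beta u,\tau u)=g(s,u)$. Thus $x\mapsto(x+\beta)/\tau$ permutes the roots of $g(x,1)$. A nontrivial affine map permuting these roots is a rotation about their centroid. No such rotation exists on the open set where their distances from the centroid are distinct. By Proposition 7(ii), generically $\beta=0$ and $\tau=1$. ∎

Put $\mathbf p_k=\mathrm{vec}\,P_k$ and $\mathbf q_k=\mathrm{vec}\,Q_k$, and define

$$J_j(\theta)=(\mathbf p_0\wedge\dots\wedge\mathbf p_j)(\mathbf q_0\wedge\dots\wedge\mathbf q_j)',\qquad\Pi(\theta)=\Phi^K\otimes\Phi^K .$$

The matrix $J_j$ lists the minors of order $j+1$ of $\sum_{k\le j}\mathbf p_k\mathbf q_k'$, which is a rearrangement of $\sum_{k\le j}\Phi^k\Sigma(\Phi^k)'$. So $J_j$ and $\Pi$ are polynomials in $\theta$, and both are even in $\Phi$.

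**Lemma 10.** *Let $m\ge4$ and $n\ge5$. For almost every $\theta\in\mathcal M$, the following hold for $\tilde\theta\in\mathcal M$.*

*(i) Only finitely many $\tilde\theta$ have the same $(J_0,J_1,J_2)$ as $\theta$.*

*(ii) If $\tilde\theta$ has the same $(J_0,J_1,J_2,J_3)$, then $\ell(\theta,\tilde\theta)=0$.*

*(iii) If $2\le K\le5$ and $\tilde\theta$ has the same $(J_0,J_1,\Pi)$, then $\ell(\theta,\tilde\theta)=0$.*

*Proof.* We may assume regularity, so $J_0,\dots,J_3$ are nonzero. Equality of $J_0$ lets us normalize $\tilde P=P$ and $\tilde Q=Q$.

(i) By equality of $J_1$, we can multiply $\tilde A$ and $\tilde B$ by reciprocal complex scalars so that $\tilde P_1-P_1\in\langle P_0\rangle$ and $\tilde Q_1-Q_1\in\langle Q_0\rangle$. Equality of $J_2$ then gives, for some $\tau\ne0$,

$$\tilde P_2-\tau P_2\in\langle P_0,P_1\rangle,\qquad\tilde Q_2-\tau^{-1}Q_2\in\langle Q_0,Q_1\rangle .$$

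Apply Lemma 9 first to the columns, where $n\ge5$. It gives $\tau=1$ and $\tilde Q_j=Q_j$ for $j\le2$. Now apply it to the rows, to get $\tilde P_j=P_j$ for $j\le2$.

Choose a real basis in which $P_0=I$ and $P_1=\Lambda=\mathrm{diag}(\lambda_i)$. The $\lambda_i$ are distinct for almost every $\theta$. The matrix $D=A^{-1}\tilde A$ satisfies $DD'=I$ and $D\Lambda D'=\Lambda$. It therefore commutes with $\Lambda$, and so $D=\mathrm{diag}(d_i)$ with $d_i=\pm1$. The same holds for the columns, which proves (i).

(ii) Equality of $J_3$ adds the condition $\tilde P_3\in\langle P_0,\dots,P_3\rangle$. With $P_{-1}=\mathcal A^{-1}P$, this says that $DP_2D\in\langle P_{-1},I,\Lambda,P_2\rangle$. Write $A=\Lambda^{1/2}O$ with $O$ orthogonal. Then

$$P_{-1}=O'\Lambda^{-1}O,\qquad P_2=\Lambda^{1/2}O\Lambda O'\Lambda^{1/2}.$$

The ratios $\kappa_{ij}=(P_{-1})_{ij}/(P_2)_{ij}$, $i<j$, are finite and distinct for almost every $(\Lambda,O)$. By analyticity it suffices to check this somewhere on each component of the orthogonal group. Take $O=D_0e^{\epsilon V}$, where $D_0$ is a diagonal sign matrix and $V$ is skew-symmetric with nonzero off-diagonal entries. As $\epsilon\to0$ we have $\kappa_{ij}\to\pm(\lambda_i\lambda_j)^{-3/2}$, and these limits are distinct for generic $\Lambda$.

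The off-diagonal entries of our condition give $d_id_j=\mu\kappa_{ij}+\nu$ for some $\mu,\nu$. Two different pairs have the same sign $d_id_j$, so $\mu=0$. Then all the products $d_id_j$, $i\ne j$, are equal, and $D=\pm I$. The same argument applies to the columns.

(iii) Equality of $\Pi$ gives $\tilde\Phi^{2K}=\Phi^{2K}$. After a complex rescaling, $\tilde A^{2K}=A^{2K}$. This matrix generically has distinct eigenvalues. Hence, in the eigenbasis of $A$, we have $\tilde A=\mathrm{diag}(\omega_ia_i)$ with $\omega_i^{2K}=1$.

Equality of $J_1$ gives $\tilde P_1=\kappa P_1+\alpha P_0$ with $\kappa\ne0$. As $P$ has no zero entry in this basis,

$$\omega_i\omega_j-\kappa=\frac{\alpha}{a_ia_j}\qquad\text{for all }i,j .$$

The matrix on the right has rank at most one. The matrix on the left has rank two unless all the $\omega_i$ are equal. So $\tilde A$ is proportional to $A$, and likewise $\tilde B$ to $B$. Thus $\tilde\Phi=c\Phi$, and equality of $J_1$ gives $c^2=1$. ∎

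For $s\le6$, let $H_s$ be the list of all $J_j$ with $2j\le s$, together with $\Pi$ if $K\le\min(s,5)$. Only finitely many different lists occur.

By Lemma 10, for almost every $\theta$ the list $H_p$ determines $\theta$ up to sign, and the fiber of $H_q$ through $\theta$ is finite. For $K=1$ both statements are immediate. By the constant rank theorem, the semialgebraic set where $H_q$ is not an immersion has empty interior. Let $\mathcal U$ be the complement of the closures of all these exceptional sets.

Define

$$\Delta(\theta,\tilde\theta)=\|\Gamma(\theta_r)-\Gamma(\tilde\theta_r)\|_F+\mathbf 1\{K\le5\}\|\Gamma_K(\theta_r)-\Gamma_K(\tilde\theta_r)\|_F .$$

**Lemma 11.** *For each compact $\mathcal C\subset\mathcal U$ there are $c,\ell_0,r_0>0$ such that, for all $K$, all $r\le r_0$ and all $\theta,\tilde\theta\in\mathcal C$,*

$$\Delta\ge cr^p\ell,\qquad\text{and}\qquad\Delta\ge cr^q\ell\quad\text{if }\ell\le\ell_0 .$$

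*Proof.* Rearrange the entries of $\Gamma(\theta_r)$ to form $G=\sum_kr^{2k}\mathbf p_k\mathbf q_k'$. This is the rearrangement that Chen, Xiao and Yang (2021) use for their projection estimator. Truncating the series shows that the singular values satisfy $s_i(G)\le Cr^{2(i-1)}$.

By the Cauchy–Binet formula, the matrix of minors of order $j+1$ is

$$\wedge^{j+1}G=r^{j(j+1)}\big(J_j(\theta)+r^2N_j(r,\theta)\big). \tag{15}$$

Here $N_j$ is analytic near $\{0\}\times\mathcal C$ and even in $\Phi$. So it is Lipschitz with respect to $\ell$ on $\mathcal C$, uniformly in small $r$.

Let $j\le3$, and suppose first that $\Delta\le r^{2j}$. On the segment from $G$ to $\tilde G$, the bound $s_i\le Cr^{2(i-1)}$ still holds for $i\le j$. All minors of order $j$ are therefore $O(r^{j(j-1)})$ on that segment. Up to sign, these minors are the partial derivatives of the minors of order $j+1$. The mean value theorem and (15) give

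$$\|J_j(\theta)-J_j(\tilde\theta)\|\le C(r^{-2j}\Delta+r^2\ell).$$

If $\Delta>r^{2j}$, the same inequality holds because $J_j$ is bounded on $\mathcal C$.

For $K\le5$, the identity $r^K\Phi^K=\Gamma_K(\theta_r)\Gamma(\theta_r)^{-1}$ gives $\|\Pi(\theta)-\Pi(\tilde\theta)\|\le Cr^{-K}\Delta$. Altogether,

$$\|H_s(\theta)-H_s(\tilde\theta)\|\le C(r^{-s}\Delta+r^2\ell),\qquad s=p,q. \tag{16}$$

Since $H_q$ is an even immersion and $\mathcal C$ is compact, there are $c,\ell_0>0$ with $\|H_q(\theta)-H_q(\tilde\theta)\|\ge c\ell$ whenever $\ell\le\ell_0$. The list $H_p$ contains $H_q$ and separates points up to sign. By compactness, $\|H_p(\theta)-H_p(\tilde\theta)\|\ge c\ell$ on all of $\mathcal C$, after decreasing $c$.

Insert these two bounds in (16). For small $r$, the term $Cr^2\ell$ can be absorbed on the left. ∎

*Proof of Theorem 5.* For small $r$ the autocovariances decay geometrically, uniformly over $\mathcal C$ and $K$. By the Gaussian fourth-moment formula, the criterion (5) at the true parameter has second moment at most $C/T$.

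By Chebyshev's inequality and the triangle inequality, $\Delta(\hat\theta_2,\theta)\le C_1T^{-1/2}$ with probability at least $1-\varepsilon$. On this event, the first bound of Lemma 11 gives $\ell(\hat\theta_2,\theta)\le\ell_0$, provided $Tr^{2p}$ is large enough. The second bound then gives $\ell(\hat\theta_2,\theta)\le Cr^{-q}T^{-1/2}$. ∎

## A.5 Proof of Corollary 6

Consider the open set on which the largest eigenvalue of $P^{-1}P_1$ is simple. There the map $\theta\mapsto\theta^\dagger$ is a smooth involution, because it preserves $P$ and $P_1$ and because $D^2=I$. It therefore preserves null sets, and we can choose $\theta\in\mathcal U$ with $\theta^\dagger\in\mathcal U$. Let $\mathcal C_0\subset\mathcal U$ be the union of compact neighborhoods of these two points.

We use Le Cam's two-point argument. If $\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\tilde\theta})\le1/2$, then Pinsker's inequality bounds the total variation distance by $1/2$. Every estimator then has loss at least $\ell(\theta,\tilde\theta)/2$ with probability at least $1/4$ under one of the two laws. Hence $\mathcal R\ge\ell(\theta,\tilde\theta)/2$.

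If $Tr^{2p}$ is small enough, Theorem 4 permits the choice $\tilde\theta=\theta^\dagger$. This gives $\mathcal R\ge c$.

If $Tr^{2p}\ge1$, take $\tilde\theta=\theta^\delta$ with $\delta=c_1r^{-q}T^{-1/2}$ and $c_1$ small. Since $q\le p$, we have $\delta\le c_1$, so $\theta^\delta\in\mathcal C_0$. Theorem 4 gives $\mathcal R\ge cr^{-q}T^{-1/2}$.

The upper bound is Theorem 5. ∎
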